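\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Ric{\mathcal{R}}
\def\Cl{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Precomputed gains for MPC with intermittent observations:\\
near-optimality and exponential lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether finitely many precomputed gains can replace the Kalman filter in constrained control with Bernoulli measurement losses, and how many are needed. Plants are linear with nondegenerate noise. Controllers are linear, of any order, and switch between finitely many modes according to a time-invariant rule driven by the losses. We show that such controllers approach the Gaussian optimum of every strictly feasible discounted linear-quadratic problem with positive definite weights and one expectation constraint. However, for every arrival probability in $(0,1)$ there are single-output plants of order $n$ for which the least number of modes giving a finite cost, or mean-square boundedness, is $2^{\Theta(n)}$. A lower bound of $2^{\Omega(n/\log n)}$ holds on an open set of plants. When the mode records the last $m$ loss indicators, we bound the entropy of every plant that can be stabilised by a linear function of $m$, and this bound is optimal up to an absolute constant factor. The lower bounds apply to the terminal law of a model predictive control (MPC) scheme, whatever its horizon.
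\end{abstract}

\section{Introduction}\label{sec:intro}
A controller that receives its measurements over a lossy network faces a choice of estimator. The Kalman filter is optimal, but its gain and covariance depend on the whole history of losses. An observer with precomputed gains is suboptimal, but its second moments obey finitely many linear equations. The second property is valuable when expectation constraints are present, since the controller must then evaluate its future performance as well as optimise it.

\citet{yan} use this property to design an MPC law with a discounted cost and a discounted expectation constraint. Beyond the prediction horizon their policy uses one fixed observer gain, so the terminal cost is given by a stochastic Lyapunov equation and the online problem is convex. They remark that gains with a known dependence on the losses could also be used. This leaves open whether such a design can handle every problem that an unrestricted controller can, and how large it would have to be.

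The two extremes have been studied extensively. \citet{sinopoli} establish a critical arrival probability for the Kalman filter. It equals $1-\varrho(A)^{-2}$ for a broad class of plants \citep{mo}, where $\varrho(A)$ is the spectral radius, and \citet{park} characterise it in general. For a fixed gain and a single output the critical value is $1-e^{-2h}$, where the entropy $h$ is the sum of the logarithms of the moduli of the unstable eigenvalues \citep{elia,schenato}. Between these extremes, \citet{smith} introduce jump linear estimators, which select a gain from a finite table, for example according to the most recent losses. The trade-off between table size and performance is examined by \citet{dolz}, and by \citet{saporta} for general Markov jump systems. These works design and compare estimators with given switching rules. We are not aware of an earlier lower bound on table size that grows with the plant order and covers every switching rule.

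Our contributions, all for linear plants with nondegenerate noise and Bernoulli losses, are as follows:
\begin{itemize}
\item We construct single-output plants of odd order $n$ on which the Kalman filter succeeds, but a linear controller with time-invariant switching needs $2^{\Theta(n)}$ modes (Theorem~\ref{thm:main}). The controller may have any order and time-varying coefficients, and its switching may be randomised.
\item We prove a lower bound of $2^{\Omega(n/\log n)}$ modes on an open set of plants (Theorem~\ref{thm:open}).
\item For every plant with $n_y$ outputs and arrival probability $\lambda$, we show that a linear controller scheduled on the last $m$ loss indicators can stabilise only if $h\le n_y(1+\lambda m)\log\frac1{1-\lambda}$. Some plants attain this bound up to an absolute constant factor (Theorem~\ref{thm:entropy}).
\item With positive definite weights and strict feasibility, finite tables satisfy the constraint and approach the Gaussian optimal cost (Theorem~\ref{thm:complete}). Their size is therefore the only obstacle.
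\end{itemize}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} constructs controllers. Section~\ref{sec:moments} derives inequalities satisfied by every controller with finitely many modes. These are applied to finite loss histories in Section~\ref{sec:entropy} and to general switching rules in Section~\ref{sec:main}. Section~\ref{sec:robust} considers perturbations of the plant, and Sections~\ref{sec:example} and~\ref{sec:conclusion} give an example and conclusions.

\textit{Notation}: For a symmetric matrix $Y$ we write $Y[f]:=f^\top Yf$. Logarithms are natural, $\Bin(m,\lambda)$ is a binomial random variable, and $\langle\tau\rangle$ is the distance from $\tau$ to the nearest integer. For integers $s,t$, the set $\{s,\ldots,t-1\}$ is denoted $[s,t)$, and $I-t:=\{s-t:s\in I\}$.

\section{Problem description}\label{sec:problem}

\subsection{System model and feedback information}
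Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad z_k=\gamma_k(Cx_k+v_k),
\end{equation}
with $x_k\in\RR^n$, $z_k\in\RR^{n_y}$ and $\gamma_k\in\{0,1\}$. The arrival probability is $\lambda:=\PP\{\gamma_k=1\}\in(0,1)$, and $q:=1-\lambda$. A policy chooses $u_k$ from $\{(z_i,\gamma_i)\}_{i\le k}$. The following is assumed throughout.

\begin{assumption}
The pair $(A,B)$ is stabilisable. The sequences $\{w_k\}$, $\{v_k\}$, $\{\gamma_k\}$ are i.i.d., and are independent of each other and of $x_0$. The noises have zero mean and covariances $\Sigma_w\succ0$, $\Sigma_v\succ0$, and $x_0$ has a known mean and covariance $\Sigma_0\succ0$.
\end{assumption}

\subsection{Optimal control problem}
For $\beta\in(0,1)$, $Q\succ0$ and $R\succ0$, the problem of \citet{yan} is
\begin{equation}\label{eq:ocp}
\min\ J:=\sum_{k=0}^\infty\beta^k\EE\{Q[x_k]+R[u_k]\}
\quad\text{s.t.}\quad
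J^c:=\sum_{k=0}^\infty\beta^k\EE\{\|Hx_k\|^2\}\le\epsilon .
\end{equation}
We call a controller \emph{admissible} if $\sum_k\beta^k\EE\{\|x_k\|^2\}<\infty$, which is necessary for $J<\infty$. To cover stabilisation we also allow $\beta=1$, in which case admissible means $\sup_k\EE\{\|x_k\|^2\}<\infty$.

\subsection{Controllers with finitely many modes}
A \emph{controller with $S$ modes} has a mode $\sigma_k\in\{1,\ldots,S\}$ and a state $\xi_k$ of any finite dimension, with
\begin{equation}\label{eq:controller}
\begin{bmatrix}\xi_{k+1}\\u_k\end{bmatrix}
=F_k(\sigma_k,\gamma_k)\begin{bmatrix}\xi_k\\z_k\end{bmatrix},
\qquad \sigma_{k+1}\sim\pi(\cdot\,|\,\sigma_k,\gamma_k).
\end{equation}
The matrices $F_k(i,\gamma)$ are deterministic and otherwise arbitrary. The switching rule $\pi$ does not depend on $k$, and any randomness it uses is independent of all other variables. We require only that $(x_0,\xi_0,\sigma_0)$ has finite second moments and is independent of the noises and losses. The controller has \emph{memory $m$} if $\sigma_k=(\gamma_{k-m},\ldots,\gamma_{k-1})$ for $k\ge m$, so that $S=2^m$.

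\begin{rem}
This class contains affine laws, since $\xi_k$ may have a constant entry. It contains linear feedback from the finite loss history estimators of \citet{smith}, as well as rules based on counters and periodic clocks. The terminal law of \citet{yan} has $S=1$. For a terminal law with $S$ modes and constant coefficients, their Lyapunov equation becomes a system of $S$ coupled equations.
\end{rem}

\section{Controller design}\label{sec:design}

\subsection{Near-optimal controllers}
We first combine the standard Lagrangian solution of \eqref{eq:ocp} with a Kalman filter whose covariance recursion is periodically restarted.

\begin{thm}\label{thm:complete}
Let $\beta<1$, and let $J^*$ be the infimum of \eqref{eq:ocp} over all policies when $x_0,w_k,v_k$ are Gaussian. Suppose that in this case some policy has $J<\infty$ and $J^c<\epsilon$. Then for each $\delta>0$ there is a controller with finite memory that achieves $J\le J^*+\delta$ and $J^c\le\epsilon$ for all distributions with the given means and covariances.
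\end{thm}
\begin{proof}
The values of $J$ and $J^c$ under \eqref{eq:controller} depend only on means and covariances, so we consider the Gaussian case. Let $\Sigma_k$ be the prior covariance of the Kalman filter, $\bar\Sigma_k:=\EE\{\Sigma_k\}$, and let $\tilde x_k$ be its posterior estimate. The error $e_k:=x_k-\tilde x_k$ is the same for all policies and has zero mean given the data up to time $k$ \citep{schenato}. Every policy has $\EE\{\|x_k\|^2\}\ge\tr\bar\Sigma_k$, so $\bar s:=\sum_k\beta^k\tr\bar\Sigma_k<\infty$.

For $\nu\ge0$ let $\Pi_\nu$ and $K_\nu$ be the Riccati solution and optimal gain of the regulator problem $(\sqrt\beta A,\sqrt\beta B,Q+\nu H^\top H,R)$. Both are continuous in $\nu$. Completing squares gives, for any policy with $J<\infty$,
\[
J+\nu J^c=\EE\{\Pi_\nu[x_0]\}+\frac{\beta\tr(\Pi_\nu\Sigma_w)}{1-\beta}
+\sum_k\beta^k\EE\{(R+\beta B^\top\Pi_\nu B)[u_k-K_\nu x_k]\}.
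\]
The policy $u_k=K_\nu\tilde x_k$ yields
\begin{equation}\label{eq:loop}
x_{k+1}=(A+BK_\nu)x_k-BK_\nu e_k+w_k,\qquad u_k=K_\nu(x_k-e_k).
\end{equation}
Since $\sqrt\beta(A+BK_\nu)$ is stable, \eqref{eq:loop} is a bounded linear map from $(x_0,e,w)$ to $(x,u)$ in the norm $(\sum_k\beta^k\EE\|\cdot\|^2)^{1/2}$, and it is continuous in $\nu$. The values $J_\nu,J_\nu^c$ of this policy are therefore finite and continuous, and the policy minimises $J+\nu J^c$. In particular $J_\nu\le J^*+\nu(\epsilon-J^c_\nu)$.

Comparison with the strictly feasible policy shows that $J_\nu^c<\epsilon$ for large $\nu$. At the infimum of $\{\nu:J^c_\nu<\epsilon\}$, continuity gives $\nu(\epsilon-J^c_\nu)=0$. We can thus fix $\nu$ with $J_\nu^c<\epsilon$ and $J_\nu<J^*+\delta$.

Now reset the covariance used to compute the filter gain to $\Sigma_0$ every $T$ steps, without resetting the estimate. The resulting controller has memory $T-1$. Let $s_T\ge1$ be the least number such that $\bar\Sigma_T\preceq s_T\Sigma_0$. If the prior error has second moment at most $s\Sigma_0$ at a restart, with $s\ge1$, then by linearity its second moment $k\le T$ steps later is at most $s\bar\Sigma_k$. The same bound holds for the posterior error $e'$ when $k<T$. Hence
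\[
\sum_{k\ge T}\beta^k\EE\{\|e'_k\|^2\}\le\bar s\sum_{j\ge1}(\beta^Ts_T)^j .
\]
This tends to zero as $T\to\infty$, because $\bar s<\infty$ implies $\beta^Ts_T\to0$. Also $e'_k=e_k$ for $k<T$. So $e'\to e$ in norm, and \eqref{eq:loop} gives $(J,J^c)\to(J_\nu,J_\nu^c)$.
\end{proof}

\subsection{An explicit bound on the memory}
\begin{prop}\label{prop:upper}
Let $\beta\in(0,1]$, $n_y=1$ and $\varrho(A)\ge1$. Suppose that any $n$ of the rows $C,CA,\ldots,CA^m$ are linearly independent and that
\begin{equation}\label{eq:upper}
\bigl(\beta\varrho(A)^2\bigr)^{m+1}\,\PP\{\Bin(m+1,\lambda)<n\}<1 .
\end{equation}
Then there is an admissible controller with memory $m$.
\end{prop}
\begin{proof}
The controller stores the last $m$ inputs and measurements. If $k\ge m$ and at least $n$ packets arrive at times $k-m,\ldots,k$, it \emph{resets}: it solves for $x_{k-m}$ from $n$ of them as though there were no noise, and propagates the result to obtain $\tilde x_k$. Otherwise $\tilde x_k=A\tilde x_{k-1}+Bu_{k-1}$, starting from $\tilde x_0=0$. It applies $u_k=K\tilde x_k$ with $A+BK$ stable.

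Let $p$ be the probability in \eqref{eq:upper}, and choose $\rho_1>\varrho(A)$ with $(\beta\rho_1^2)^{m+1}p<1$. The error at a reset is one of finitely many linear functions of the noise in the window. Let $j$ be the time since the last reset, or $j=k$ if there has been none. Given the losses, $e_k=x_k-\tilde x_k$ then has mean square at most $c\rho_1^{2j}$ for a constant $c$. By considering disjoint windows, the value $j$ has probability at most $p^{\lfloor j/(m+1)\rfloor}$. Thus
\[
\beta^k\EE\{\|e_k\|^2\}\le c\sum_{j=0}^k\beta^{k-j}(\beta\rho_1^2)^jp^{\lfloor j/(m+1)\rfloor},
\]
which is summable if $\beta<1$ and bounded if $\beta=1$. Admissibility follows from \eqref{eq:loop} with $K$ in place of $K_\nu$.
\end{proof}

For an integer $\ell\ge2$, a union bound gives $\PP\{\Bin(\ell n,\lambda)<n\}\le\binom{\ell n}{n}q^{(\ell-1)n}\le(e\ell q^{\ell-1})^n$. So \eqref{eq:upper} holds with $m+1=\ell n$ whenever
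\begin{equation}\label{eq:ell}
e\ell\,q^{\ell-1}\bigl(\beta\varrho(A)^2\bigr)^\ell<1 .
\end{equation}
Such an $\ell$ exists if $q\beta\varrho(A)^2<1$, and it does not depend on $n$.

\section{Lower bounds on second moments}\label{sec:moments}
For $Y\succeq0$ and a matrix $O$, define the shorted matrix $Y/O$ \citep{anderson} by
\[
(Y/O)[f]:=\min_aY[f-O^\top a],\qquad\text{that is,}\qquad Y/O=Y-YO^\top(OYO^\top)^\dagger OY .
\]
The following properties are immediate from these expressions:
\begin{itemize}
\item[(P1)] $Y\mapsto Y/O$ is monotone and positively homogeneous, and $(Y+Y')/O\succeq Y/O+Y'/O$;
\item[(P2)] $0\preceq Y/O\preceq Y$ and $\rank(Y-Y/O)\le\rank O$;
\item[(P3)] $(Y/O_1)/O_2=Y/\bigl[\begin{smallmatrix}O_1\\O_2\end{smallmatrix}\bigr]$ and $(GYG^\top)/O=G\bigl(Y/(OG)\bigr)G^\top$;
\item[(P4)] $Y/O\preceq(I-MO)Y(I-MO)^\top$ for every $M$, with equality for some $M$.
\end{itemize}
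Given a controller \eqref{eq:controller}, define $Y_{k,i}\succeq0$ and a map $\Ric$ on families of matrices by
\begin{align*}
Y_{k,i}[f]&:=\beta^k\min_g\EE\bigl\{(f^\top x_k-g^\top\xi_k)^2\,\mathbf 1_{\sigma_k=i}\bigr\},\\
\Ric(Y)_j&:=\beta\sum_{i}\sum_{\gamma\in\{0,1\}}\PP\{\gamma_0=\gamma\}\,\pi(j|i,\gamma)\,A\bigl(Y_i/(\gamma C)\bigr)A^\top .
\end{align*}
Taking $g=0$ shows that
\begin{equation}\label{eq:dom}
\textstyle\sum_iY_{k,i}\preceq\beta^k\EE\{x_kx_k^\top\}.
\end{equation}
The next lemma eliminates the order and coefficients of the controller. It is a version of the known optimality of the coupled Riccati filter among Markov jump filters \citep{costa}.

\begin{lem}\label{lem:ric}
For all $k\ge0$ and all $j$, $\ Y_{k+1,j}\succeq\Ric(Y_k)_j+\beta^{k+1}\PP\{\sigma_{k+1}=j\}\Sigma_w$.
\end{lem}
\begin{proof}
Fix $f$ and $g$. On the event $(\sigma_k,\gamma_k,\sigma_{k+1})=(i,\gamma,j)$, equations \eqref{eq:plant} and \eqref{eq:controller} give
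\[
f^\top x_{k+1}-g^\top\xi_{k+1}=(A^\top f-\gamma C^\top a)^\top x_k-\tilde g^\top\xi_k+f^\top w_k-\gamma a^\top v_k
\]
for deterministic $a$ and $\tilde g$. The two noise terms have zero mean and are independent of each other, of the remaining terms and of the event. Given $\sigma_k$, the pair $(\gamma_k,\sigma_{k+1})$ is independent of $(x_k,\xi_k)$. The claim follows by squaring, taking expectations, minimising over $a$ and $\tilde g$, and summing over $i$ and $\gamma$.
\end{proof}

\begin{lem}\label{lem:stationary}
Suppose that $\beta<1$ and the controller is admissible. Then there are a nonempty set $\Cl$ of modes, closed under transitions, and matrices $X_i\succ0$, $i\in\Cl$, such that $X\succeq\Ric(X)$, where $\Ric$ is restricted to $\Cl$.
\end{lem}
\begin{proof}
Let $\Cl$ be a recurrent class that the Markov chain $\{\sigma_k\}$ enters with positive probability. For each cyclic subclass of $\Cl$ there is a time $k\ge1$ at which all its modes have positive probability, and then $Y_{k,i}\succ0$ on that subclass by Lemma~\ref{lem:ric}. Moreover $Y_k\to0$ by \eqref{eq:dom}. By Lemma~\ref{lem:ric} and (P1), the iterates of $\Ric$ tend to zero from any family supported on one subclass. Different subclasses evolve separately under $\Ric$. Hence $\Ric^T(\mathbf I)\preceq\frac12\mathbf I$ for some $T$, where $\mathbf I$ is the family of identity matrices on $\Cl$.

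Let $\Ric_+(X):=\Ric(X)+\mathbf I$. Apply (P4) with the gains that give equality along $\mathbf I,\Ric(\mathbf I),\ldots,\Ric^{T-1}(\mathbf I)$. This bounds $\Ric_+^T$ by an affine map and yields $\Ric_+^T(s\mathbf I)\preceq(\frac s2+c)\mathbf I$, with $c$ independent of $s$. Taking $s=2c$ shows that the increasing sequence $\Ric_+^k(0)$ is bounded, so it has a limit $X\succeq\mathbf I$. For any $\eta\in(0,1)$ it eventually exceeds $\eta X$. Thus $X\succeq\eta\Ric(X)$, and we let $\eta\to1$.
\end{proof}

\section{Memory and entropy}\label{sec:entropy}
Let $h_\beta(A):=\sum_i\max\{0,\log(\sqrt\beta|a_i|)\}$, where $a_i$ are the eigenvalues of $A$ with multiplicity, and let $\vartheta:=\log(1/q)$. In data rate theorems \citep{nair} the entropy $h_1(A)$ bounds the rate of the channel from below. Here it bounds the length of the loss history.

\begin{thm}\label{thm:entropy}
Let $\beta\in(0,1]$. If a plant has an admissible controller with memory $m\ge0$, then
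\begin{equation}\label{eq:entropy}
h_\beta(A)\le n_y(1+\lambda m)\log\frac1{1-\lambda}.
\end{equation}
Conversely, for all $\beta,\lambda,m,n_y$, there is a plant with an admissible controller of memory $m$ for which $h_\beta(A)$ is at least $1/84$ of the right-hand side.
\end{thm}
\begin{proof}
We compare the closed loop with a noise-free recursion, and bound the rate at which that recursion can reduce volume.

\emph{Step 1: comparison.} Assume $h_\beta(A)>0$. Let the $n'$ columns of $V$ be an orthonormal basis of the invariant subspace for the eigenvalues with $\sqrt\beta|a_i|>1$. Write $AV=V\hat A$ and $C_k:=CA^kV$. Let $\varsigma_k:=(\gamma_{k-m},\ldots,\gamma_{k-1})$, with the Bernoulli process extended to negative times, and define
\[
P_0:=I,\qquad P_{k+1}(\varsigma_{k+1}):=\EE\bigl\{P_k(\varsigma_k)/(\gamma_kC_k)\bigm|\varsigma_{k+1}\bigr\},\qquad\bar P_k:=\EE\{P_k(\varsigma_k)\}.
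\]
By Lemma~\ref{lem:ric}, (P1), (P3) and induction on $k$, there is $c>0$ such that
\[
Y_{m+1+k,\sigma}\succeq c\beta^k\,\PP\{\varsigma_k=\sigma\}\,V\hat A^kP_k(\sigma)(V\hat A^k)^\top .
\]
Admissibility and \eqref{eq:dom} imply that $\beta^k\hat A^k\bar P_k(\hat A^k)^\top$ is bounded. Therefore
\begin{equation}\label{eq:voldecay}
\sup_k\,\bigl(2k\,h_\beta(A)+\log\det\bar P_k\bigr)<\infty .
\end{equation}

\emph{Step 2: a reference matrix.} Since $\gamma_k$ is independent of $\varsigma_k$, we have $q\bar P_k\preceq\bar P_{k+1}\preceq\bar P_k$, and in particular $\bar P_k\succ0$. Let $|\sigma|$ be the number of ones in $\sigma$. Let $O_k(\sigma)$ stack the matrices $C_t$, $t\in[k-m,k)$, for which $\varsigma_k=\sigma$ records an arrival. The windows $\varsigma_k$ and $\varsigma_{k-m}$ are independent, so iterating the recursion $m$ times and using (P1)--(P3) gives
\[
\EE\{P_{k-m}(\varsigma_{k-m})/O_k(\sigma)\}\preceq P_k(\sigma)\preceq\bar P_{k-m},\qquad k\ge m .
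\]
For the all-zero window this reads $P_k(0)=\bar P_{k-m}$. For $k\ge2m$ we thus have $P_{k-m}(0)\succeq\bar P_{k-m}$. Retaining only the event $\varsigma_{k-m}=0$ on the left, and setting $G_k:=q^m\bar P_{k-m}$, we obtain
\begin{equation}\label{eq:sandwich}
G_k/O_k(\sigma)\preceq P_k(\sigma)\preceq q^{-m}G_k,\qquad G_{k+1}\succeq qG_k .
\end{equation}
By (P2), at most $n_y|\sigma|$ eigenvalues of $G_k^{-1}P_k(\sigma)$ are less than $1$.

\emph{Step 3: a truncated volume.} For $P\succeq0$ and $G\succ0$, let $\mu_i$ be the eigenvalues of $G^{-1}P$. Set $\psi(\mu):=\log\mu$ for $\mu\ge1$ and $\psi(\mu):=\mu-1$ for $\mu<1$. Then
\[
\Phi(P,G):=\min_{W\succeq G}\bigl(\log\det W+\tr(W^{-1}P)-n'\bigr)=\log\det G+\sum_i\psi(\mu_i).
\]
To verify the equality, change coordinates so that $G=I$ and $P$ is diagonal. Hadamard's inequality for $W^{-1}$ shows that a diagonal $W$ is optimal, and its entries are $\max\{1,\mu_i\}$. The first expression shows that $\Phi$ is concave in $P$ and nondecreasing in $G$.

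Write $P:=P_k(\varsigma_k)$ with $k\ge2m$. Replacing $G$ by $qG$ in the second expression leaves the contribution of each $\mu_i\ge1$ unchanged, and lowers that of each $\mu_i<1$ by at most $\vartheta$. Hence
\[
\Phi(P,G_{k+1})\ge\Phi(P,qG_k)\ge\Phi(P,G_k)-n_y|\varsigma_k|\vartheta .
\]
By \eqref{eq:sandwich}, the eigenvalues of $G_{k+1}^{-1}P$ lie between $0$ and $q^{-m-1}$. On this range $\psi$ increases from $-1$ to $(m+1)\vartheta$. Eigenvalue interlacing and (P2) then give
\[
\Phi\bigl(P/(\gamma_kC_k),G_{k+1}\bigr)\ge\Phi(P,G_{k+1})-\gamma_kn_y\bigl((m+1)\vartheta+1\bigr).
\]
By Jensen's inequality, $\EE\{\Phi(P_k(\varsigma_k),G_k)\}$ therefore falls in one step by at most
\[
n_y\bigl(2\lambda m\vartheta+\lambda\vartheta+\lambda\bigr)\le2n_y(1+\lambda m)\vartheta ,
\]
where we used $\lambda\le\vartheta$. Finally, \eqref{eq:sandwich} implies $\Phi(P_k(\sigma),G_k)\le\log\det\bar P_{k-m}$. Comparison with \eqref{eq:voldecay} proves \eqref{eq:entropy}.

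\emph{Step 4: the converse.} By taking $n_y$ decoupled copies, it suffices to treat $n_y=1$. Let $n:=1+\lfloor\lambda(m+1)/2\rfloor\ge(1+\lambda m)/3$, and define $\rho$ by $\beta\rho^2=e^{\vartheta/14}$. On the space of polynomials of degree less than $n$, let $(A\phi)(\tau)=\rho\phi(\tau+1)$, $C\phi=\phi(0)$ and $B=I$. Any $n$ rows $CA^t$ are independent, and $h_\beta(A)=n\vartheta/28$. The Chernoff bound gives $\PP\{\Bin(m+1,\lambda)<n\}\le e^{-(m+1)D}$ with
\[
D=\Bigl(1-\frac\lambda2\Bigr)\log\frac{1-\lambda/2}{q}-\frac\lambda2\log2
\ge\Bigl(1-\frac\lambda2\Bigr)\frac{1-\log2}{2}\,\vartheta>\frac\vartheta{14}.
\]
Here we used $1-\lambda/2\ge\sqrt q$ and $\lambda\le(1-\lambda/2)\vartheta$. Proposition~\ref{prop:upper} completes the proof.
\end{proof}

\section{General switching rules}\label{sec:main}
The proof of Theorem~\ref{thm:entropy} relies on every loss being forgotten after $m$ steps. A general rule can keep selected information indefinitely, and can count a run of $m$ losses with only $m+1$ modes. A different argument is therefore needed. We will show that, with few modes, the controller can be certain of only a few arrivals, and that its uncertainty grows in all directions not measured by those arrivals.

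\subsection{A family of plants}\label{sec:family}
Fix $\beta\in(0,1]$, $\lambda_0\in(0,1)$ and $\rho>0$ with
\begin{equation}\label{eq:rho}
1<\beta\rho^2<\frac1{1-\lambda_0},
\end{equation}
and fix $\ell$ satisfying \eqref{eq:ell} for $q=1-\lambda_0$ and $\varrho(A)=\rho$. For $n=2d+1$, identify $\RR^n$ isometrically with the real trigonometric polynomials of degree at most $d$ in $L^2(\RR/\ZZ)$. Define
\begin{equation}\label{eq:family}
(A\phi)(\tau):=\rho\,\phi(\tau+\alpha),\qquad C\phi:=\phi(0),
\end{equation}
so that $A/\rho$ is orthogonal. Any $B$ with $(A,B)$ stabilisable is allowed. We use two values of $\alpha$:
\begin{itemize}
\item the \emph{periodic plant} has $\alpha=N'/N$, where $N$ is the least Fibonacci number with $N\ge\ell n$ and $N'$ is its predecessor, so $N\le2\ell n$;
\item the \emph{aperiodic plant} has $\alpha=(\sqrt5-1)/2$, and we set $N=\infty$.
\end{itemize}
In both cases the points $t\alpha$, $0\le t<N$, are distinct modulo $1$. Any $n$ of the corresponding rows $CA^t$ are therefore independent, by trigonometric interpolation. Moreover,
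\begin{equation}\label{eq:dioph}
\langle t\alpha\rangle\ge\frac1{4|t|},\qquad 0<|t|\le N/2 .
\end{equation}
Indeed, let $s=t\alpha+\eta$ be the nearest integer to $t\alpha$. Then $s^2+st-t^2=t^2(\alpha^2+\alpha-1)+\eta t(2\alpha+1)+\eta^2$ is a nonzero integer. Since $|\alpha^2+\alpha-1|=N^{-2}$ and $\alpha\le2/3$, this gives $1\le\frac14+3|t\eta|$.

For any single-output plant with $A$ invertible, and for finite $I\subset\ZZ$ and $t\in I$, let
\[
c_t:=(CA^t)^\top,\qquad\mathcal V(I):=\spn\{c_s:s\in I\},\qquad
\kappa(t,I):=\frac{\|c_t\|}{\dist\bigl(c_t,\mathcal V(I\setminus\{t\})\bigr)} .
\]
From now on $n$ is large and $T:=\lfloor d/32\rfloor$.

\begin{lem}\label{lem:interp}
Consider either plant \eqref{eq:family}. Suppose that all but at most $\bar r$ elements of $I$ lie in one block of $T$ consecutive integers, where $\bar r+1\le d/4$. Let $t\in I$ and $0<\Delta\le1/n$.
\begin{itemize}
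\item[(i)] If $\langle(s-t)\alpha\rangle\ge\Delta$ for all $s\in I\setminus\{t\}$, then $\kappa(t,I)\le2\sqrt n\,\Delta^{-\bar r-1}$.
\item[(ii)] If $\langle(s-s')\alpha\rangle\ge\Delta$ for all distinct $s,s'\in I$, then $\kappa(t,I)\le2\sqrt n\,\bigl(33/(n\Delta)\bigr)^{\bar r+1}$.
\end{itemize}
\end{lem}
\begin{proof}
We have $c_s^\top\phi=\rho^s\phi(s\alpha)$ and $\|c_s\|=\rho^s\sqrt n$. Let $\tau_s:=(s-t)\alpha$. Then $\kappa(t,I)\le\sqrt n\sup|\phi|$ for any trigonometric polynomial $\phi$ of degree at most $d$ with $\phi(0)=1$ and $\phi(\tau_s)=0$ for $s\in I\setminus\{t\}$. A complex $\phi$ suffices, since we may take its real part.

Let $\Omega$ consist of $0$ and the points $\tau_s$ from the block with $\langle\tau_s\rangle\ge1/(8T)$. By \eqref{eq:dioph}, these points are at least $1/(8T)$ apart, and at most one point from the block is omitted. The normalised Fej\'er kernel
\[
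\mathcal F(\tau):=\Bigl(\frac{\sin16\pi T\tau}{16T\sin\pi\tau}\Bigr)^2
\]
has degree less than $d/2$, equals $1$ at $0$, and satisfies $0\le\mathcal F(\tau)\le\min\{1,(32T\langle\tau\rangle)^{-2}\}$. The symmetric matrix $[\mathcal F(\tau-\tau')]_{\tau,\tau'\in\Omega}$ thus has unit diagonal and off-diagonal row sums at most $2\sum_{j\ge1}(4j)^{-2}<\frac12$. So there is a combination $\phi_0$ of translates of $\mathcal F$, with coefficients of total modulus at most $2$, that equals $1$ at $0$ and vanishes on $\Omega\setminus\{0\}$. In particular $\sup|\phi_0|\le2$.

At most $\bar r+1$ points $\tau_s$ remain. For each of them, multiply $\phi_0$ by
\[
\frac{e^{2\pi\mathrm id_s\tau}-e^{2\pi\mathrm id_s\tau_s}}{1-e^{2\pi\mathrm id_s\tau_s}},
\]
where $d_s$ is a positive integer with $d_s\langle\tau_s\rangle\le\frac12$. This factor has modulus at most $1/(2d_s\langle\tau_s\rangle)$. Taking $d_s=1$ proves (i).

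For (ii), let $d_0:=\lfloor d/(2\bar r+2)\rfloor\ge n/(12(\bar r+1))$ and $d_s:=\min\{d_0,\lfloor1/(2\langle\tau_s\rangle)\rfloor\}$. The product has degree at most $d$, and each factor has modulus at most $2\max\{1,1/(4d_0\langle\tau_s\rangle)\}$. The $j$th nearest remaining point to $0$ has $\langle\tau_s\rangle\ge j\Delta/2$. Its factor is therefore at most $12(\bar r+1)/(jn\Delta)$, a number greater than $2$. Multiplying over $j\le\bar r+1$ and using $k!\ge(k/e)^k$ and $12e<33$ proves (ii).
\end{proof}

\subsection{Propagation and merging of uncertainty}\label{sec:rules}
For the lower bounds we may assume $\beta<1$. Indeed, a controller that is admissible for $\beta=1$ is admissible for every smaller $\beta$, and we can keep $\beta\rho^2>1$. Fix $g>0$ and an integer $b\ge2$ with
\[
e^{4g}<\beta\rho^2,\qquad q^{3/b}\ge e^{-g}.
\]
Consider an admissible controller, with $\Cl$ and $X$ as in Lemma~\ref{lem:stationary}. For $i\in\Cl$ define the \emph{level}
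\[
\Lambda(i,I):=\sup\bigl\{\omega\ge0:\ X_i[f]\ge\omega\dist(f,\mathcal V(I))^2\ \text{ for all }f\bigr\}.
\]
It measures the uncertainty in mode $i$ outside the directions observed at the times $I$, where $0$ is the present time. The level is positive and nondecreasing in $I$, and it is finite if $|I|<n$.

\begin{lem}\label{lem:prop}
Suppose that $\beta AA^\top\succeq e^{4g}I$ and $S\le e^{gT}$. For each $i\in\Cl$ and each $Z\subset[0,T)$ with $|Z|\le3T/b$, there is a mode $j=j(i,Z)\in\Cl$ such that, for every finite $I$,
\[
\Lambda\bigl(j,\ (I\cup([0,T)\setminus Z))-T\bigr)\ge e^{2gT}\Lambda(i,I).
\]
\end{lem}
\begin{proof}
Start in mode $i$. For some $j$, the probability of losing all packets at the times $Z$ and being in mode $j$ after $T$ steps is at least $q^{|Z|}/S\ge e^{-2gT}$. Expand $X\succeq\Ric^T(X)$ using (P1) and (P3), and retain only these terms. This gives
\[
X_j[f]\ge\beta^Te^{-2gT}\min_{f'\in\mathcal V(E)}X_i[(A^T)^\top f-f'],\qquad E:=[0,T)\setminus Z .
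\]
The minimum is at least $\Lambda(i,I)\dist((A^T)^\top f,\mathcal V(I\cup E))^2$. Since $c_t=(A^T)^\top c_{t-T}$, this squared distance is at least $\beta^{-T}e^{4gT}\dist(f,\mathcal V((I\cup E)-T))^2$.
\end{proof}

Propagation raises the level but enlarges the set $I$. The set can be reduced again when different histories lead to the same mode.

\begin{lem}\label{lem:merge}
Let $\mathcal I$ be a nonempty family of sets of size at most $n$, with $\Lambda(j,I)\ge\omega>0$ for all $I\in\mathcal I$. Let $\kappa\ge1$ satisfy $\kappa(t,I\cup I')\le\kappa$ whenever $I,I'\in\mathcal I$ and $t\in I\setminus I'$. Then $\Lambda(j,\bigcap\mathcal I)\ge\omega/(3n\kappa)^2$.
\end{lem}
\begin{proof}
Given $f$, let $\eta:=(X_j[f]/\omega)^{1/2}$, so that $f$ is within $\eta$ of $\mathcal V(I)$ for each $I\in\mathcal I$. Fix one such $I$ and write $f=\sum_{s\in I}a_sc_s+f_0$ with $\|f_0\|\le\eta$. If $t\in I\setminus\bigcap\mathcal I$, choose $I'\in\mathcal I$ with $t\notin I'$. Then $\sum_sa_sc_s$ is within $2\eta$ of $\mathcal V(I')$, and so $\|a_tc_t\|\le2\eta\kappa$. Dropping all these terms shows that $\dist(f,\mathcal V(\bigcap\mathcal I))\le(1+2n\kappa)\eta\le3n\kappa\eta$.
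\end{proof}

We call $(3n\kappa)^2$ the \emph{loss} of the merge. To generate many histories, partition an interval of times into consecutive cells of length $b$, the last possibly shorter. A \emph{transversal} is a set with exactly one element in each cell. It has at most $T/b+3$ elements among any $T$ consecutive times, also when the interval is read cyclically. For a subset $E$ of the interval,
\begin{equation}\label{eq:miss}
\text{the fraction of transversals disjoint from $E$ is at most }e^{-|E|/b},
\end{equation}
because that fraction is the product over cells of $1-|E\cap\text{cell}|/|\text{cell}|$.

\subsection{The exponential lower bound}
\begin{thm}\label{thm:main}
Let $\beta\in(0,1]$, $\lambda_0$ and $\rho$ satisfy \eqref{eq:rho}, and let $\lambda\in[\lambda_0,1)$. There is $c>0$, depending only on these four numbers, such that the following holds for all sufficiently large odd $n$. The periodic plant of order $n$ has an admissible controller with at most $2^{\ell n}$ modes, and every admissible controller \eqref{eq:controller} for it has more than $e^{cn}$ modes.
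\end{thm}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper} and \eqref{eq:ell}. For the lower bound, note that $c_{t+N}=\rho^Nc_t$. Sets of times may therefore be regarded as subsets of $\ZZ_N$, and Lemmas~\ref{lem:prop} and~\ref{lem:merge} hold for such sets with the same proofs.

Let $r:=\lfloor\delta n\rfloor$ and $\kappa:=2\sqrt n(66\ell)^{2r+1}$. Choose $\delta>0$ so small that, for large $n$, we have $2r+1\le d/4$ and $(3n\kappa)^2\le e^{gT}$. Next choose $c>0$ so small that, for large $n$, $S\le e^{cn}$ implies
\begin{equation}\label{eq:small}
S\le e^{gT},\qquad SNe^{-r/b}<1 .
\end{equation}
Suppose that there is an admissible controller with $S\le e^{cn}$.

A \emph{node} is a pair $\mathsf v=(i,t)\in\Cl\times\ZZ_N$. Each transversal $Z$ of $\ZZ_N$ defines a map on nodes,
\[
(i,t)\mapsto\bigl(j(i,(Z-t)\cap[0,T)),\ t+T\bigr),
\]
with $j(\cdot,\cdot)$ from Lemma~\ref{lem:prop}. Choose one cycle $\mathcal O_Z$ of this map. Given a family $\mathcal Z$ of transversals, call $\mathsf v$ \emph{live} if $\mathsf v\in\mathcal O_Z$ for some $Z\in\mathcal Z$, and in that case set
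\[
I_{\mathsf v}:=\ZZ_N\setminus\bigcup\{Z\in\mathcal Z:\mathsf v\in\mathcal O_Z\}.
\]
Begin with the family of all transversals. While some live node has $|I_{\mathsf v}|\ge r$, delete every $Z$ whose cycle contains that node, and recompute. By \eqref{eq:miss}, each such step deletes at most a fraction $e^{-r/b}$ of the original family. Each node causes at most one step. By \eqref{eq:small}, the process ends with $\mathcal Z$ nonempty and $|I_{\mathsf v}|<r$ at every live node.

Let $\mathsf v=(i,t)$ minimise $\Lambda(i,I_{\mathsf v}-t)$ over live nodes, and let $\omega\in(0,\infty)$ be the minimum. For each $Z\in\mathcal Z$ with $\mathsf v\in\mathcal O_Z$, let $\mathsf v'$ be the predecessor of $\mathsf v$ on $\mathcal O_Z$, which is also live, and put
\[
I^Z:=I_{\mathsf v'}\cup\bigl([t-T,t)\setminus Z\bigr).
\]
Lemma~\ref{lem:prop} gives $\Lambda(i,I^Z-t)\ge e^{2gT}\omega$. Each $I^Z$ is disjoint from $Z$, so $\bigcap_ZI^Z\subset I_{\mathsf v}$.

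Each $I^Z$ has at most $T+r\le n$ elements, and the union of two of them has at most $2r$ elements outside $[t-T,t)$. Lemma~\ref{lem:interp}(ii), with $\Delta=1/N\ge1/(2\ell n)$, shows that Lemma~\ref{lem:merge} applies with our value of $\kappa$. Therefore
\[
\omega=\Lambda(i,I_{\mathsf v}-t)\ge e^{2gT}\omega/(3n\kappa)^2\ge e^{gT}\omega ,
\]
which is a contradiction.
\end{proof}

\begin{cor}\label{cor:mpc}
In the setting of Theorem~\ref{thm:main}, let $\beta<1$. Suppose that a predicted policy is arbitrary over a finite horizon and is then given by a controller \eqref{eq:controller} with at most $e^{cn}$ modes, started from a state with finite second moments. Then its predicted cost is infinite. If $H$ has full column rank, it also violates the constraint in \eqref{eq:ocp} for every $\epsilon$.
\end{cor}
\begin{proof}
The lower bound uses only that the initial condition has finite second moments and is independent of later noises and losses. It can thus be applied from the end of the horizon, and gives $\sum_k\beta^k\EE\{\|x_k\|^2\}=\infty$.
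\end{proof}

\begin{rem}
The Kalman filter succeeds on these plants for every $\lambda\ge\lambda_0$. Indeed, $\tr\bar\Sigma_k\le\EE\{\|x_k\|^2\}$ under the admissible controller of Theorem~\ref{thm:main}. For example, take $\beta=1$, $\lambda_0=0.01$ and $\rho=1.004$. The mean Kalman covariance is then bounded when $99\%$ of packets are lost, whereas exponentially many modes are needed even when only $1\%$ are lost.
\end{rem}

\section{Robustness analysis of the lower bound}\label{sec:robust}
The preceding proof uses exact periodicity, which a small perturbation of $A$ destroys. This section shows that a nearly exponential bound holds throughout a neighbourhood of the aperiodic plant. We keep the notation of Section~\ref{sec:rules} and write $\Lambda_t(i,I):=\Lambda(i,I-t)$. The first step is a finite horizon version of the deletion argument.

\begin{lem}\label{lem:chain}
Let $r,T',\bar l$ be positive integers with $S\bar le^{-r/b}<1$. Let $i_0\in\Cl$, let $I_0$ be a finite set of negative integers, and let $U\subset[0,\bar lT')$. Suppose that for every $l\in[0,\bar l)$, $i\in\Cl$, $E\subset[0,lT')\setminus U$ with $|E|<r$, and transversal $Z$ of $[0,\bar lT')$, we are given $j\in\Cl$ and $E'\subset[lT',(l+1)T')\setminus(Z\cup U)$ with
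\[
\Lambda_{(l+1)T'}(j,I_0\cup E\cup E')\ge G\,\Lambda_{lT'}(i,I_0\cup E).
\]
Suppose also that, for each $l$, the sets $(I_0\cup E\cup E')-(l+1)T'$ can be merged by Lemma~\ref{lem:merge} with loss at most $\Gamma$. Then for each $l\le\bar l$ there are $i_l\in\Cl$ and $E_l\subset[0,lT')\setminus U$ with $|E_l|<r$ and
\begin{equation}\label{eq:chain}
\Lambda_{lT'}(i_l,I_0\cup E_l)\ge(G/\Gamma)^l\Lambda(i_0,I_0).
\end{equation}
\end{lem}
\begin{proof}
We maintain a family of transversals and, for each member $Z$, a pair $(i_l,E_l)$ with the stated properties and with $E_l\cap Z=\emptyset$. Initially all transversals are present and $E_0=\emptyset$. To advance, apply the hypothesis to each member and group the members by the resulting mode $j$. For each group, set $i_{l+1}:=j$ and let $E_{l+1}$ be the intersection of the sets $E_l\cup E'$ over the group. Lemma~\ref{lem:merge} gives \eqref{eq:chain} at $l+1$, and $E_{l+1}$ is disjoint from every member of the group. Delete the groups with $|E_{l+1}|\ge r$. By \eqref{eq:miss}, the total fraction deleted is at most $S\bar le^{-r/b}<1$, so the family is never empty.
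\end{proof}

\begin{thm}\label{thm:open}
Under the hypotheses of Theorem~\ref{thm:main}, there is $c>0$ such that, for all sufficiently large odd $n$, the aperiodic plant has an open neighbourhood in the space of pairs $(A,C)$ with the following property. Each plant in it has an admissible controller with at most $2^{\ell n}$ modes, and each admissible controller \eqref{eq:controller} for it has more than $e^{cn/\log n}$ modes.
\end{thm}
\begin{proof}
For the aperiodic plant any $n$ vectors $c_t$ are independent, so $\kappa(t,I)$ is continuous there in $(A,C)$ whenever $|I|\le n$. Choose a neighbourhood on which:
\begin{itemize}
\item the hypotheses of Proposition~\ref{prop:upper} hold with $m+1=\ell n$;
\item $\beta AA^\top\succeq e^{4g}I$;
\item the finitely many numbers $\kappa(t,I)$ with $I\subset[-2^n,0)$ and $|I|\le n$ are at most twice their nominal values.
\end{itemize}
The upper bound is then immediate.

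For the lower bound, let $r:=\lfloor\delta n/\log n\rfloor$, with $\delta>0$ fixed in Step 1, and let $c:=\delta/(3b)$. Suppose that there is an admissible controller with $S\le e^{cn/\log n}$, and define
\[
T_1:=n^2T,\qquad l_1:=2r^2(S+1),\qquad L:=l_1T_1 .
\]
For large $n$ we have $S\le e^{gT}$, $2L\le2^n$ and $S\max\{n^2,l_1\}e^{-r/b}<1$. All sets merged below lie in $[-2L,0)$ relative to the current time. The bounds of Lemma~\ref{lem:interp} thus apply to them with an extra factor $2$.

\emph{Step 1: a round of length $T_1$.} Let $i\in\Cl$, let $I\subset[T_1-2L,0)$ with $|I|\le3r$, and let $U_1\subset[0,T_1)$ have at most $T/b+3$ elements among any $T$ consecutive times. We claim that there are $j\in\Cl$ and $E\subset[0,T_1)\setminus U_1$ with $|E|<r$ and
\begin{equation}\label{eq:round}
\Lambda_{T_1}(j,I\cup E)\ge e^{gT_1}\Lambda(i,I).
\end{equation}
Let $U_2$ consist of the times $t\in[0,T_1)$ with $\langle(t-s)\alpha\rangle<1/(8T_1)$ for some $s\in I$. By \eqref{eq:dioph} each $s$ contributes at most one time, so $|U_2|\le3r$. Apply Lemma~\ref{lem:chain} to $(i,I)$ with $T'=T$, $\bar l=n^2$ and $U=U_1\cup U_2$. In each block, $Z\cup U$ has at most $2T/b+6+3r\le3T/b$ elements, so Lemma~\ref{lem:prop} supplies the step with $G=e^{2gT}$.

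The union of two of the resulting sets has at most $5r$ elements outside the current block. An element belonging to only one of them lies in $[0,T_1)\setminus U_2$. Its point on the circle is therefore at least $1/(8T_1)\ge n^{-3}$ from all the others. Lemma~\ref{lem:interp}(i) gives $\kappa\le4\sqrt n\,n^{15r+3}$. We fix $\delta$ so small that the loss is at most $\Gamma=e^{gT}$ for large $n$. Then \eqref{eq:chain} with $l=n^2$ gives \eqref{eq:round}.

\emph{Step 2: many rounds.} Let $(i_0,I_0)$ maximise $\Lambda(i,I)$ over $i\in\Cl$ and $I\subset[-L,0)$ with $|I|\le2r$, and let $\omega\in(0,\infty)$ be the maximum. Apply Lemma~\ref{lem:chain} with $T'=T_1$, $\bar l=l_1$ and $U=\emptyset$. Step 1, shifted in time and with $U_1$ the part of $Z$ in the current round, supplies $G=e^{gT_1}$ and $|E'|<r$.

The union of two of the resulting sets has at most $6r$ elements. For any subset of $[-2L,0)$ of this size, \eqref{eq:dioph} and Lemma~\ref{lem:interp}(i) give $\kappa\le4\sqrt n(8L)^{6r+1}=e^{O(n^2)}$. Since $T_1$ is of order $n^3$, the loss is at most $\Gamma=e^{gT_1/3}$. We obtain modes $i_l$ and sets $E_l\subset[0,lT_1)$ with $|E_l|<r$ such that
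\[
\Lambda(i_l,I_l)\ge e^{2gT_1/3}\omega,\qquad I_l:=(I_0\cup E_l)-lT_1,\qquad1\le l\le l_1 .
\]

\emph{Step 3: removing $I_0$.} The set $I_0$ has fewer than $2r^2$ positive differences. We can therefore choose greedily $S+1$ indices $l\in\{1,\ldots,l_1\}$ for which the sets $I_0-lT_1$ are pairwise disjoint. Two of them, $l$ and $l'$, have the same mode $j$, and
\[
I_l\cap I_{l'}\subset(E_l-lT_1)\cup(E_{l'}-l'T_1).
\]
So $I_l\cap I_{l'}$ is a subset of $[-L,0)$ with at most $2r$ elements. The union $I_l\cup I_{l'}\subset[-2L,0)$ has at most $6r$ elements, so these two sets can be merged with loss at most $e^{gT_1/3}$. Hence $\Lambda(j,I_l\cap I_{l'})\ge e^{gT_1/3}\omega$, contradicting the maximality of $\omega$.
\end{proof}

\section{Numerical example}\label{sec:example}
Theorems~\ref{thm:main} and~\ref{thm:open} are asymptotic, but \eqref{eq:entropy} can be evaluated at any order. Let $A$ be a Jordan block of order $50$ with eigenvalue $1.1$, let $(A,C)$ be observable with one output, and take $\beta=1$ and $\lambda=0.2$. This plant is equivalent to one of the form in Step 4 of the proof of Theorem~\ref{thm:entropy}, and $q\varrho(A)^2=0.968<1$. By Proposition~\ref{prop:upper} it can be stabilised with some finite memory, so the mean Kalman covariance is bounded.

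On the other hand, $h_1(A)=50\log1.1\approx4.766$ and $\vartheta\approx0.2231$. Inequality \eqref{eq:entropy} requires $1+0.2m>21.35$, that is, $m\ge102$. A stabilising table indexed by the recent loss history must therefore have at least $2^{102}$ entries.

\section{Conclusion}\label{sec:conclusion}
For nondegenerate noise and positive definite weights, linear controllers with finitely many modes approach the Gaussian optimum of any strictly feasible discounted constrained problem of the form considered here. In the worst case they need exponentially many modes even to achieve a finite cost, and neither a higher controller order nor a longer prediction horizon avoids this. For tables indexed by recent losses, the largest entropy that can be stabilised is proportional, up to absolute constants, to $n_y(1+\lambda m)\log\frac1{1-\lambda}$.

The lower bounds concern linear controllers with a time-invariant switching rule driven by the losses. They do not restrict controllers that compute their gains online from a covariance recursion. The best constant in the entropy bound remains open, as does the removal of the factor $\log n$ for open sets of plants.

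\end{document}
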